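# ON EFFICIENT M-ESTIMATION OF LOCATION PARAMETERS UNDER MARGINAL SYMMETRY

Claude

*Autonomous unpublished manuscript*

*Key Words and Phrases:* Adaptive estimation; asymptotic risk; local asymptotic minimax bound; marginal symmetry; M-estimation; oracle inequality; preliminary test estimation; shrinkage estimation.

## ABSTRACT

We consider $p$-variate distributions whose marginals are symmetric and have a moment of some positive order. No density is required, and the dependence is arbitrary. For fixed $p$, we find the local asymptotic minimax quadratic risk for the vector of centres, over total variation neighbourhoods in which that moment is bounded. One estimator attains this risk at every such distribution. It obeys a finite-sample oracle inequality whose remainder, for scores of bounded norm, vanishes when $\log p=o(n)$, and this growth condition cannot be weakened. Under the conditions of Saleh and Sen (1984), their classical, preliminary test and shrinkage M-estimators are improved in asymptotic distributional risk at every local and every fixed alternative, unless an explicit identity holds. For $p\ge2$ and given marginals, the identity fails for all scores on an open dense set of joint laws.

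## 1. INTRODUCTION

The centre of a symmetric univariate distribution can be estimated, asymptotically, as well as if the shape were known [Stein (1956), Beran (1974), Stone (1975); see Gupta, Lee and Price (2023) for finite samples and Fortunati (2026) for a recent account]. The same holds for elliptical distributions [Bickel (1982)]. Saleh and Sen (1984) worked in a much larger multivariate model, in which only the marginals are symmetric. They sought robust estimators better than the vector of coordinatewise M-estimators, and obtained reductions in risk from a preliminary test and, for $p\ge3$, from the James-Stein rule. These reductions are confined to an $n^{-1/2}$-neighbourhood of a chosen pivot. Our object is to find how small the risk can be made in this model without a pivot, and to attain that value.

Let $\mathcal F$ be the class of laws $F$ on $\mathbb R^p$ whose marginals $F_j$ are symmetric about 0. We observe
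$$X_i=\theta+Y_i,\quad i=1,\dots,n,\qquad Y_i\ \text{i.i.d. with unknown law } F\in\mathcal F. \tag{1.1}$$
The law $P$ of an observation determines $\theta=\theta(P)$ and $F$. In expectations, $Y=(Y^1,\dots,Y^p)'$ denotes a generic error vector. We retain the moment condition of Saleh and Sen, namely that $F$ belongs, for some $b,M>0$, to
$$\mathcal F(b,M)=\{F\in\mathcal F:\ \max_jE|Y^j|^b\le M\}. \tag{1.2}$$
The estimators will not depend on $b$ or $M$. For a given positive definite (p.d.) matrix $Q$, the risk of $\delta_n$ is
$$\rho_n(\delta_n;P)=nE_P(\delta_n-\theta)'Q(\delta_n-\theta). \tag{1.3}$$

An odd function $\psi_k(Y^k)$ has mean zero. If also $E\psi_k'(Y^k)=0$, its sample average is insensitive, to first order, to the estimation of $\theta_k$. It may then serve as a control variate for every other coordinate. This suggests the matrix $V=V(F)$ given by
$$a'Va=\inf\Big\{E\Big[\sum_j\psi_j(Y^j)\Big]^2:\ \psi_j\text{ odd},\ E\psi_j'(Y^j)=a_j\text{ for all }j\Big\}, \tag{1.4}$$
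where the scores range over the smooth class of Section 2. We show that $\mathrm{Tr}(QV)$ is the local asymptotic minimax risk, over total variation neighbourhoods subject to (1.2), and that a single estimator attains it for all these $F$. The gain can be arbitrarily large. In a random effects model with normal errors, as $n,p\to\infty$ with $\log p=o(n)$, the gain over the best coordinatewise variance is exactly the deficit in Stam's inequality for Fisher information.

The closest work on models specified by their marginals is that of Bickel, Ritov and Wellner (1991) and Peng and Schick (2002). They estimate linear functionals of a bivariate law with known marginals, assuming that the law dominates a multiple of the product of its marginals. We need no such condition. Its removal takes more than a tangent space calculation, since we exhibit an $F$ at which the tangent space bound is zero although $V\ne0$.

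Several of our devices are borrowed. Estimation from many moment conditions appears in Newey (1988) and Carrasco and Florens (2000), and penalized fitting of scores in Cox (1985). Minimization of a variance under approximate linear constraints is used by Javanmard and Montanari (2014), and sample splitting by Bickel (1982) and Newey and Robins (2018). Chamberlain (1987) obtained minimax bounds by passing to nearby regular laws.

The estimators are introduced in Section 2. Section 3 contains the risk bounds and the comparisons, and Section 4 some remarks on their scope.

## 2. THE PROPOSED ESTIMATORS

We begin with the *score functions*. Let $\mathcal H$ be the Hilbert space of odd functions $\chi$ on $\mathbb R$ with finite Sobolev norm $\|\chi\|^2=\sum_{r=0}^3\int(\chi^{(r)})^2dx$. The elementary inequality $\sup h^2\le\int(h^2+h'^2)$ gives
$$\sup|\chi^{(r)}|\le\|\chi\|,\qquad r=0,1,2. \tag{2.1}$$
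Odd functions in $C_c^\infty$ are dense in $\mathcal H$, and also in the odd subspace of each $L^2(F_j)$. For $\psi=(\psi_1,\dots,\psi_p)\in\mathcal H^p$, put
$$\Psi(y)=\sum_j\psi_j(y_j),\quad \gamma_j(\psi)=E\psi_j'(Y^j),\quad \sigma^2(\psi)=E\Psi^2(Y),\quad N(\psi)=\sum_j\|\psi_j\|. \tag{2.2}$$
We call $\gamma(\psi)\in\mathbb R^p$ the *slope*. Note that $E\Psi=0$, $\sigma(\psi)\le N(\psi)$ and $|\gamma(\psi)|_1\le N(\psi)$, where $|\cdot|_1$ is the sum of absolute values.

Every slope occurs. To see this, fix an odd $\kappa\in C_c^\infty$ with $\kappa'(0)=1$ and let $\kappa_R(x)=R\kappa(x/R)$. Then $E\kappa_R'(Y^j)\to1$ as $R\to\infty$.

Let $\mathcal A$ be the closure in $L^2(F)$ of all the sums $\Psi$, and $\mathcal A_0$ the closure of those with slope zero. The component of $\Psi$ orthogonal to $\mathcal A_0$ depends only on $\gamma(\psi)$, and does so linearly. Hence there is a vector $\Lambda$ of elements of $\mathcal A$ with
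$$\Lambda_j\perp\mathcal A_0,\qquad \Psi-\gamma(\psi)'\Lambda\in\mathcal A_0\quad\text{for all }\psi. \tag{2.3}$$
Set $V=E\Lambda\Lambda'$. Then
$$\sigma^2(\psi)=\gamma(\psi)'V\gamma(\psi)+E\{\Psi-\gamma(\psi)'\Lambda\}^2. \tag{2.4}$$
The last term can be made arbitrarily small without changing the slope, so (1.4) holds.

We shall use the variational form of the Fisher information of a univariate law $G$:
$$I(G)=\sup_{\chi\in C_c^\infty}\Big(\int\chi'\,dG\Big)^2\Big/\int\chi^2\,dG. \tag{2.5}$$
It is finite if and only if $G$ has an absolutely continuous density $g$ with $\phi=-g'/g\in L^2(G)$. In that case $I(G)=\int\phi^2dG$ and $\int\chi'dG=\int\chi\phi\,dG$ [Huber (1981), Section 4.4]. For symmetric $G$, replacing $\chi$ by its odd part preserves the numerator and does not increase the denominator. Thus $V=1/I(F)$ when $p=1$. We write $\phi_j$ for the score of $F_j$ when $I(F_j)<\infty$.

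To define the estimator, let
$$\omega=\{n^{-1}\log(3p)\}^{1/4},\qquad m=\lceil n\omega\rceil,\qquad n'=n-2m. \tag{2.6}$$
Only the case $\omega\le1/4$ will matter. Divide the sample into three parts, of sizes $m$, $m$ and $n'$. Let $\bar\theta$ and $\tilde\theta$ be the coordinatewise M-estimators with score $\tanh$, computed from the first and second parts respectively. Let $\hat\sigma^2(\psi)$ and $\hat\gamma(\psi)$ be the quantities in (2.2) computed from the empirical law of the residuals $X_i-\bar\theta$, $i\le m$. For $a\ne0$, define
$$J(\psi)=\hat\sigma^2(\psi)+\omega^{-3/2}|a-\hat\gamma(\psi)|_1^2+\omega N^2(\psi). \tag{2.7}$$
Let $\hat\psi$ be the first member of a fixed dense sequence in $\mathcal H^p$ for which $J(\hat\psi)\le\inf J+\omega|a|_1^2$. Any other measurable function of the residuals with this property would serve. We estimate $a'\theta$ by
$$T_n(a)=a'\tilde\theta+\frac1{n'}\sum_{i>2m}\hat\Psi(X_i-\tilde\theta). \tag{2.8}$$
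With $a_1,\dots,a_p$ the columns of $Q^{1/2}$, the proposed estimators of $\theta$ and $V$ are
$$T_n=Q^{-1/2}(T_n(a_1),\dots,T_n(a_p))',\qquad \hat V_n=Q^{-1/2}\hat C_nQ^{-1/2}. \tag{2.9}$$
Here $\hat C_n$ is the matrix of empirical second moments of the $p$ fitted sums $\hat\Psi$ over the first $m$ residuals. The estimator $T_n$ is translation equivariant, and $\hat V_n$ is invariant.

Next we construct *preliminary test and shrinkage versions*. By conditions (SS) we mean those of Saleh and Sen (1984, Section 2). In particular, every $I(F_j)$ is finite, and the chosen scores $\psi_j^\circ$ are odd, bounded and nondecreasing. Also, $\gamma_j^\circ=E(\psi_j^\circ\phi_j)(Y^j)>0$, and the dispersion matrix $\nu$ of the variables $\psi_j^\circ(Y^j)/\gamma_j^\circ$ is p.d. Let $\hat\nu_n$ be their invariant consistent estimator of $\nu$.

Write $q=x'\nu^{-1}x$, and let $d$ be the smallest characteristic root of $Q\nu$. Their classical, preliminary test and shrinkage estimators correspond to the three rules
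$$s(x;\nu)=x,\qquad x\,1(q\ge\chi^2_{p,\alpha}),\qquad (x-cd\,q^{-1}Q^{-1}\nu^{-1}x)\,1(q\ge\varepsilon_0), \tag{2.10}$$
where $c,\varepsilon_0>0$ are constants. Under $\theta=n^{-1/2}\lambda$, the normalized error converges in law to $s(\lambda+W;\nu)-\lambda$, with $W\sim\mathcal N(0,\nu)$. At a fixed $\theta\ne0$ it converges to $W$ [see their Section 3]. For each rule we propose
$$\delta_n^*=n^{-1/2}E_\xi\,s\big(n^{1/2}T_n+(\hat\nu_n-\hat V_n)_+^{1/2}\xi;\ \hat\nu_n\big). \tag{2.11}$$
Here $\xi\sim\mathcal N(0,I_p)$ is integrated out, and $(\cdot)_+$ replaces negative characteristic roots by 0. If $\hat\nu_n$ is not p.d., we take $\delta_n^*=T_n$.

## 3. ASYMPTOTIC RISK EFFICIENCY RESULTS

### 3.1. The risk of the proposed estimator

**Theorem 1.** *For every $b,M>0$ there is an $\omega_0>0$ with the following property. For all $n,p$ with $\omega\le\omega_0$, all $F\in\mathcal F(b,M)$, all $\theta$ and all $a\ne0$,*
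$$nE\{T_n(a)-a'\theta\}^2\le\inf_{\gamma(\psi)=a}\{\sigma^2(\psi)+8\omega N^2(\psi)\}. \tag{3.1}$$

*Proof.* Take $\theta=0$. In this proof, $c$ and $C$ denote positive constants depending only on $b,M$, and $\omega_0$ is decreased as needed. By (2.6),
$$m\ge\omega^{-3}\log(3p),\qquad n/m\le\omega^{-1},\qquad n/m^2\le\omega^2,\qquad n/n'\le1+3\omega.$$

First consider the preliminary estimators. At least half of the mass of $F_j$ lies in $|y|\le(2M)^{1/b}$. By symmetry, for $0\le u\le1$,
$$E\tanh(Y^j-u)=-\tfrac12E\{\tanh(Y^j+u)-\tanh(Y^j-u)\}\le-cu.$$
Hoeffding's (1963) inequality therefore gives the first of the bounds
$$P(|\bar\theta_j|\ge u)\le2e^{-cmu^2}\quad(0\le u\le1),\qquad E\bar\theta_j^4\le Cm^{-2}. \tag{3.2}$$
If $\bar\theta_j\ge u\ge2$, then at least $m/3$ observations exceed $u/2$, because $\tanh1>1/2$. For $u\ge u_0(b,M)\ge2$, this has probability at most $2^m(2^bMu^{-b})^{m/3}\le u^{-bm/6}$. Integrating the tail over $[0,1]$, $[1,u_0]$ and $[u_0,\infty)$ gives the second bound. Both bounds also hold for $\tilde\theta$.

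Let $\Delta$ be the supremum, over $j,k$ and over $\chi,\zeta$ in the unit ball of $\mathcal H$, of the absolute errors made in estimating $E\chi(Y^j)\zeta(Y^k)$ and $E\chi'(Y^j)$ from the first $m$ residuals. By (2.1), replacing $\bar\theta$ by 0 changes these errors by at most $2\max_j|\bar\theta_j|$.

After this replacement, for given $j,k$, each supremum is bounded by the norm of a centred average of i.i.d. elements of the unit ball of $\mathcal H\otimes\mathcal H$ or of $\mathcal H$. Indeed, by (2.1), the evaluations of $\chi$ and of $\chi'$ are functionals of norm at most 1. Such a norm has mean at most $m^{-1/2}$, and it exceeds its mean by $x$ with probability at most $e^{-mx^2/2}$ [McDiarmid (1989)]. Hence the event $\mathcal G=\{\Delta\le\omega^{5/4}/4\}$ satisfies
$$P(\mathcal G^c)\le4p^2\exp\{-c\,\omega^{-1/2}\log(3p)\}\le\omega^5. \tag{3.3}$$

For every $\psi$ we have $|\hat\sigma^2-\sigma^2|\le\Delta N^2$ and $|\hat\gamma-\gamma|_1\le\Delta N$. Write $\hat N=N(\hat\psi)$ and $D=|a-\gamma(\hat\psi)|_1$, so that $|a-\hat\gamma(\hat\psi)|_1^2\ge D^2/2-\Delta^2\hat N^2$. Fix $\psi$ of slope $a$, and recall that $|a|_1\le N(\psi)$. On $\mathcal G$,
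$$\sigma^2(\hat\psi)+\tfrac12\omega^{-3/2}D^2+\tfrac12\omega\hat N^2\le J(\hat\psi)\le\sigma^2(\psi)+3\omega N^2(\psi). \tag{3.4}$$
On the whole sample space, comparison with $J(0)$ gives
$$\hat N^2\le2\omega^{-5/2}|a|_1^2,\qquad D\le|a|_1+\hat N. \tag{3.5}$$

Now decompose
$$T_n(a)=A+B+R,\qquad A=\frac1{n'}\sum_{i>2m}\hat\Psi(Y_i),\qquad B=a'\tilde\theta+\int\hat\Psi(y-\tilde\theta)\,dF(y). \tag{3.6}$$
Given the first two parts of the sample, $A$ and $R$ have mean zero. The term $R$ is a centred average of i.i.d. variables bounded by $\sum_j\|\hat\psi_j\||\tilde\theta_j|$. By Taylor's formula,
$$|B-\{a-\gamma(\hat\psi)\}'\tilde\theta|\le\tfrac12\sum_j\|\hat\psi_j\|\tilde\theta_j^2.$$
Let $E_1$ denote expectation given the first part. Since $\tilde\theta$ is independent of $\hat\psi$, Minkowski's inequality and (3.2) yield
$$nE_1R^2\le C\omega^3\hat N^2,\qquad nE_1B^2\le C(\omega^{-1}D^2+\omega^2\hat N^2). \tag{3.7}$$
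The cross terms involving $B$ vanish. The remaining one is bounded by the Schwarz inequality and $\sigma(\hat\psi)\le\hat N$. Thus
$$nE_1T_n^2(a)\le(1+3\omega)\sigma^2(\hat\psi)+C\omega^{-1}D^2+C\omega^{3/2}\hat N^2. \tag{3.8}$$
For small $\omega$, this is at most $1+3\omega$ times the left side of (3.4). On $\mathcal G$ it is therefore at most $\sigma^2(\psi)+7\omega N^2(\psi)$. By (3.3), (3.5) and (3.8), the contribution of $\mathcal G^c$ is at most $C\omega^{3/2}|a|_1^2\le\omega N^2(\psi)$. ∎

We can now state the main result. For $P_0$ in the model, let $U_r$ be the set of laws $P$ of the form (1.1) whose error law is in $\mathcal F(b,M)$ and for which $\|P-P_0\|_{TV}<r$. Here $\|\mu\|_{TV}$ is the total mass of $|\mu|$.

**Theorem 2.** *Fix $p$ and $Q$. Let $P_0$ have error law $F\in\mathcal F$ with $\max_jE|Y^j|^b<M$, and let $V=V(F)$.*

*(i) Under $P_0$, $\hat V_n\to V$ in probability, and*
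$$nE\Big|T_n-\theta-n^{-1}\sum_{i=1}^n\Lambda(Y_i)\Big|^2\to0. \tag{3.9}$$
*Hence $n^{1/2}(T_n-\theta)\to\mathcal N(0,V)$ in law, and $\rho_n(T_n;P_0)\to\mathrm{Tr}(QV)$.*

*(ii) If the error laws of $P_n$ lie in $\mathcal F(b,M)$ and converge weakly to $F$, then $\limsup\rho_n(T_n;P_n)\le\mathrm{Tr}(QV)$. Consequently,*
$$\lim_{r\downarrow0}\ \limsup_{n\to\infty}\ \sup_{P\in U_r}\rho_n(T_n;P)=\mathrm{Tr}(QV). \tag{3.10}$$

*(iii) For every $r>0$ and every sequence of estimators $\delta_n$,*
$$\liminf_{n\to\infty}\ \sup_{P\in U_r}\rho_n(\delta_n;P)\ge\mathrm{Tr}(QV). \tag{3.11}$$

*Proof of (i) and (ii).* Fix $a\neq0$. By (1.4), the infimum over $\psi$ of the right side of (3.4) tends to $a'Va$. Hence $D\to0$ uniformly on $\mathcal G$. Substituting (2.4) in (3.4), we find that, uniformly on $\mathcal G$,
$$\int(\hat\Psi-a'\Lambda)^2dF\to0,\qquad \omega^{-3/2}D^2\to0,\qquad \omega\hat N^2\to0. \tag{3.12}$$
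The contribution of $\mathcal G^c$ is negligible as before, and $n'/n\to1$. So (3.6), (3.7) and (3.12) give (3.9). On $\mathcal G$, the entries of $\hat C_n$ differ from the corresponding moments under $F$ by at most $\omega\max\hat N^2\to0$. With (3.12), this proves the consistency of $\hat V_n$.

For (ii), take $\psi$ of slope $a$ under $F$. The functions $\Psi^2$ and $\psi_j'$ are bounded and continuous, so the variance and slope under the $n$th error law tend to $\sigma^2(\psi)$ and $a$. The slope is made exactly $a$ by adding to each $\psi_j$ a multiple, tending to zero, of a fixed $\kappa_R$. Theorem 1 then bounds the upper limit of the risk of $T_n(a)$ by $\sigma^2(\psi)$. Take the infimum over $\psi$ and sum over $a_1,\dots,a_p$.

Finally, $\theta_j(P)$ is the unique root of $\int\tanh(x_j-t)\,dP=0$, and so is weakly continuous in $P$. Thus $P_n\to P_0$ in total variation implies weak convergence of the error laws. Together with (i), this gives (3.10). ∎

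### 3.2. The lower bound

To prove (iii), we must perturb a joint law while keeping every marginal exactly symmetric about a moving centre. The next lemma provides for this. Write $d_H^2(G,G')=\int(\sqrt{dG}-\sqrt{dG'})^2$, so that $d_H^2\le\|G-G'\|_{TV}$. Let $\Pi_G$ be the product of the marginals $G_j$ of $G$.

**Lemma 1.** *Let $G$ be a law on $\mathbb R^p$, and let $K_1,\dots,K_p$ be laws on $\mathbb R$.*

*(a) Some law $G'$ with marginals $K_j$ satisfies $\|G'-G\|_{TV}\le\sum_j\|K_j-G_j\|_{TV}$.*

*(b) If $G\ge\varepsilon\Pi_G$ with $\varepsilon>0$, some law $G'$ with marginals $K_j$ satisfies $d_H^2(G',G)\le C\sum_jd_H^2(K_j,G_j)$, where $C$ depends only on $\varepsilon$ and $p$.*

*Proof.* For (a), draw a vector from $G$ and pass its $j$th coordinate through a maximal coupling of $G_j$ with $K_j$. The vector changes with probability at most $\frac12\sum_j\|K_j-G_j\|_{TV}$.

For (b), put $h_j=d_H(K_j,G_j)$. Let $r_j$ be the density, with respect to $G_j$, of the absolutely continuous part of $K_j$, and let
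$$w_j=(r_j-1)\,1\{|r_j-1|\le\varepsilon/(2p)\}.$$
On the indicated set, $(r_j-1)^2\le9(\sqrt{r_j}-1)^2$. Off it, $|r_j-1|\le C(\sqrt{r_j}-1)^2$. The singular part of $K_j$ has mass at most $h_j^2$. Therefore
$$\int w_j^2dG_j\le9h_j^2,\qquad \|K_j-(1+w_j)G_j\|_{TV}\le Ch_j^2.$$
Comparing total masses gives $|\int w_jdG_j|\le Ch_j^2$. Both bounds thus persist, with a new $C$, for $u_j=w_j-\int w_jdG_j$. Also $|u_j|\le\varepsilon/p$.

It follows that $G''=G+\{\sum_ju_j(y_j)\}\Pi_G$ is a probability law with marginals $(1+u_j)G_j$. Since $d\Pi_G/dG\le1/\varepsilon$,
$$d_H^2(G'',G)\le\int\Big(\frac{dG''}{dG}-1\Big)^2dG\le\frac1\varepsilon\int\Big(\sum_ju_j\Big)^2d\Pi_G\le\frac9\varepsilon\sum_jh_j^2.$$
Now apply (a) to $G''$. ∎

Take $\theta(P_0)=0$. A *path through $F$ with score $g$* is a family of laws $P_t$ in the model such that $\int(\sqrt{dP_t}-\sqrt{dF}-\frac t2g\sqrt{dF})^2=o(t^2)$ as $t\downarrow0$. For $g\in L^2(F)$ with $Eg=0$, and $\beta\in\mathbb R^p$, consider the relation
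$$E\,g\Psi=\beta'\gamma(\psi)\qquad\text{for all }\psi\in\mathcal H^p. \tag{3.13}$$
Apply it with only $\psi_j$ nonzero. By (2.5), $\beta_j\ne0$ forces $I(F_j)<\infty$, and (3.13) says precisely that
$$E(g\mid Y^j)=\beta_j\phi_j(Y^j)+e_j(Y^j),\qquad e_j\text{ even},\quad j=1,\dots,p. \tag{3.14}$$
The first term is read as 0 when $\beta_j=0$.

We use two auxiliary conditions:

- **(A)** $F\ge\varepsilon\Pi_F$ for some $\varepsilon>0$.
- **(B)** $F$ has a density $f$ such that $\sqrt f$ has a square integrable weak gradient.

**Lemma 2.** *Under (A) or (B), every pair $(g,\beta)$ satisfying (3.13) comes from a path with score $g$ and $\theta(P_t)=t\beta$. Under (A), the $b$th absolute moments of the marginal errors converge along this path to those of $F$.*

*Proof.* For a square integrable $h$ of mean zero, let $h^t$ be $h\,1\{|h|\le1/(4t)\}$ minus its mean. Then
$$|th^t|\le\tfrac12,\qquad h^t\to h\ \text{in }L^2,\qquad tE|h^t-h|=o(t^2).$$
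The first two properties imply that multiplying a law by $1+th^t$ gives a family with score $h$. If the root density has a square integrable gradient, a further translation by $t\beta$ adds the location score in the direction $\beta$. This follows from the continuity of translations in $L^2$.

Assume (A), and let $G_t=(1+tg^t)F$. Its $j$th marginal has the score (3.14). So does the translate $K_{j,t}$ of $(1+te_j^t)F_j$ by $t\beta_j$, which is symmetric about $t\beta_j$. These two laws are therefore at Hellinger distance $o(t)$. Also $G_t\ge(\varepsilon/2)(2/3)^p\,\Pi_{G_t}$. Lemma 1(b) supplies $P_t$ with marginals $K_{j,t}$ and $d_H(P_t,G_t)=o(t)$. The moments converge by dominated convergence.

Assume (B), and let $\ell=-\nabla f/f$. Integration by parts gives
$$E\,\ell\,\Psi=\gamma(\psi). \tag{3.15}$$
Thus $h=g-\beta'\ell$ is orthogonal to $\mathcal A$, and the signed measure $(1+th)F$ has symmetric marginals. The marginals of $(1+th^t)F$ are then within $o(t^2)$, in total variation, of their own symmetrizations. By Lemma 1(a), some member of $\mathcal F$ is within Hellinger distance $o(t)$ of $(1+th^t)F$. Its translate by $t\beta$ has score $h+\beta'\ell=g$. ∎

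By (2.3), for every $v\in\mathbb R^p$ the pair $g=v'\Lambda$, $\beta=Vv$ satisfies (3.13). Under (A) or (B), the linear span of the $\Lambda_j$ therefore consists of scores of paths $P_{t,g}$ with $\theta(P_{t,g})=tE\Lambda g$. In this situation the Hájek-Le Cam theorems [van der Vaart (1998), Theorems 25.20 and 25.21] make two assertions. First, for any estimators,
$$\sup_S\ \liminf_{n\to\infty}\ \max_{g\in S}\rho_n(\delta_n;P_{1/\sqrt n,\,g})\ge\mathrm{Tr}(QV), \tag{3.16}$$
where $S$ ranges over finite subsets of the span. Second, if the normalized error has the same limit law along all these paths, that law is a convolution with $\mathcal N(0,V)$.

*Proof of Theorem 2(iii).* For the given $F$, let $F_\varepsilon=(1-\varepsilon)F+\varepsilon\Pi_F$, with $0<\varepsilon<\min(1,r/2)$. This law satisfies (A) and has the same marginals as $F$. Hence the slopes are unchanged, and (1.4) gives $V(F_\varepsilon)\ge(1-\varepsilon)V(F)$. Any finite number of the paths of Lemma 2 through $F_\varepsilon$ lie in $U_r$ for small $t$. By (3.16), the left side of (3.11) is at least $(1-\varepsilon)\mathrm{Tr}(QV)$. Let $\varepsilon\downarrow0$. ∎

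Call an estimator *regular* at $F$ if its normalized error has one and the same limit law under $P_{1/\sqrt n}$ for all paths through $F$.

**Theorem 3.** *For fixed $p$, $T_n$ is regular at every $F$ satisfying (1.2). Under (A) or (B), the limit law of every regular estimator is a convolution with $\mathcal N(0,V)$. For $p=3$, however, there is an $F$ with finite variances and finite marginal informations such that $V\ne0$, while $\theta(P_t)=o(t)$ along every path.*

*Proof.* Along any path, $\theta(P_t)\to0$ and $\int\Psi(x-\theta(P_t))\,dP_t=0$. Hence
$$tE\,g\Psi+o(t)=\{\gamma(\psi)+o(1)\}'\theta(P_t).$$
Taking systems whose slopes are the unit vectors shows that $\theta(P_t)=t\beta+o(t)$ for some $\beta$. Then (3.13) holds, and so $\beta=E\Lambda g$. Regularity follows from (3.9) and Le Cam's third lemma. The convolution assertion was obtained above.

For the example, take positive even densities $f_1,f_3$ with finite variances and informations, which agree outside $(-1,1)$. Let $f_1$ be constant on $(-1,1)$, and $f_3$ not. Let $Y^1$ have density $f_1$, and put
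$$(Y^2,Y^3)=\begin{cases}(Y^1,\ S(|Y^1|)),&|Y^1|<1,\\ (-Y^1,\ Y^1),&|Y^1|\ge1.\end{cases}$$
Here $S$ is the increasing map that carries the uniform law on $(0,1)$ to $f_3$ conditioned on $(-1,1)$. The marginal densities are $f_1,f_1,f_3$. The function $g=\phi_3(Y^3)$ satisfies (3.14) with $\beta=(1,-1,1)'$. Thus $E\Lambda g\ne0$, and $V\ne0$.

Now take any path, with score $g$ and $\theta(P_t)=t\beta+o(t)$. If an odd $\chi$ vanishes on $[-1,1]$, then $\chi(Y^1)=-\chi(Y^2)=\chi(Y^3)$. Choosing such a $\chi$ with nonzero slope, we get $\beta_1=-\beta_2=\beta_3$ from (3.13).

Next let $\chi\in C_c^\infty(-1,1)$ be odd, and put
$$k_t(x)=\chi(x_1-\theta_1(P_t))-\chi(x_2-\theta_2(P_t)).$$
This bounded function has mean zero under $P_t$. For small $t$ it also has mean zero under $F$, since $f_1$ is constant on $(-1,1)$. On the support of $F$, $k_t/t\to-2\beta_1\chi'(x_1)$ uniformly. The part of $P_t$ singular to $F$ has mass $o(t^2)$, and the density of the rest is $1+tg+o(t)$ in $L^1(F)$. Consequently,
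$$0=\int k_t\,dP_t=-2\beta_1t^2E\,g\chi'(Y^1)+o(t^2).$$
Suppose $\beta_1\ne0$. Then $E(g\mid|Y^1|)$ is constant on $|Y^1|<1$, that is, $E(g\mid Y^3)$ is constant on $|Y^3|<1$. By (3.14), $\beta_3\phi_3=0$ on $(-1,1)$, which contradicts the choice of $f_3$. So $\beta=0$. ∎

At this last $F$ the constant estimator 0 is regular, and the tangent space bound is zero. The positive bound (3.11) nevertheless holds and is attained.

### 3.3. Comparison with the classical, preliminary test and shrinkage estimators

The *asymptotic distributional risk* (ADR) is the expected loss under the limit law of the normalized error.

**Theorem 4.** *Fix $p$, and assume (1.2) and (SS).*

*(i) We have $\nu\ge V$. Equality holds if and only if, for all $j,k$, the odd part of $E\{\psi_j^\circ(Y^j)\mid Y^k=y\}$ is a multiple of $\phi_k(y)$.*

*(ii) For each rule in (2.10), the ADR of $\delta_n^*$ is at most that of the corresponding estimator of Saleh and Sen, under every sequence $\theta=n^{-1/2}\lambda$ and at every fixed $\theta$. If $\nu\ne V$, all these inequalities are strict. At fixed $\theta\ne0$ the difference is $\mathrm{Tr}\{Q(\nu-V)\}$.*

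*(iii) Let $p\ge2$. Among the joint laws with given marginals, there is a set, open and dense in total variation, on which $\nu\ne V$ for every choice of scores.*

*Proof.* The slope $E\chi'(Y^j)=E(\chi\phi_j)(Y^j)$ is now continuous in $L^2(F_j)$. So (2.3) extends to all odd square integrable scores. It follows that $\nu-V$ is the dispersion matrix of the projections of the $\psi_j^\circ(Y^j)/\gamma_j^\circ$ on $\mathcal A_0$. These vanish exactly when each $\psi_j^\circ(Y^j)$ is orthogonal to every odd $\chi(Y^k)$ with $\chi\perp\phi_k$. This is (i).

For (ii), let $W_1\sim\mathcal N(0,V)$ and $W_2\sim\mathcal N(0,\nu-V)$ be independent. Locally uniformly in $\nu$, the function $s(x;\nu)-x$ is bounded and tends to zero at infinity. It is jointly continuous except where $q$ equals its threshold, and this is a null event for $\lambda+W_1+W_2$. By Theorem 2(i), Fubini's theorem and the continuous mapping theorem, the normalized error of $\delta_n^*$ under $\theta=n^{-1/2}\lambda$ converges in law to
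$$E\{s(\lambda+W_1+W_2;\nu)-\lambda\mid W_1\}.$$
Jensen's inequality gives the comparison. If $\nu\ne V$, then $W_2$ is unbounded, so $s(x+W_2;\nu)$ is nondegenerate for every $x$, and the inequality is strict. At fixed $\theta\ne0$ the two limits are $W_1$ and $W_1+W_2$.

For (iii), choose an odd $w$, nonzero in $L^2(F_2)$, with $|w|\le1$ and $w\perp\phi_2$. If $\nu=V$, then (i) with $j=k=1$ makes $\psi_1^\circ$ a nonzero multiple of $\phi_1$. With $k=2$ it then gives $E\phi_1(Y^1)w(Y^2)=0$. For fixed marginals, this expectation is an affine, total variation continuous function of $F$. It is positive at $\{1+\mathrm{sgn}\,\phi_1(y_1)\,w(y_2)\}\Pi_F$. Hence it is nonzero on an open dense set. ∎

We can also decide when ignorance of $F$ costs nothing.

**Theorem 5.** *Let $F\in\mathcal F$ have finite variances and a positive $C^1$ density $f$ with finite information matrix $\mathcal I=E\ell\ell'$. Then $V\ge\mathcal I^{-1}$. Equality holds if and only if, for some constants $B_{jk}$ and even functions $h_j$,*
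$$f(y)=\exp\Big(\sum_{j<k}B_{jk}y_jy_k\Big)\prod_jh_j(y_j). \tag{3.17}$$

*Proof.* By (3.15), $\ell\perp\mathcal A_0$ and $E\ell\Lambda'=I_p$. So $V-\mathcal I^{-1}$ is the dispersion matrix of $\Lambda-\mathcal I^{-1}\ell$. Since $\mathcal A$ is the orthogonal sum of $\mathcal A_0$ and the span of the $\Lambda_j$, equality holds exactly when every $\ell_j\in\mathcal A$.

Under (3.17), $\ell_j$ is a sum of odd functions of single coordinates. Each is square integrable, because the variances are finite. Hence $\ell_j\in\mathcal A$.

Conversely, every sum $\Psi$ is odd and satisfies
$$\Psi(y)+(p-1)\Psi(z)=\sum_k\Psi(z_1,\dots,z_{k-1},y_k,z_{k+1},\dots,z_p).$$
Both properties pass, almost everywhere, to almost everywhere limits. If $\ell_j\in\mathcal A$, they therefore hold for $\ell_j$, and by continuity they hold everywhere. Taking $z=0$ gives $\ell_j(y)=\sum_k\ell_{jk}(y_k)$, with each $\ell_{jk}$ odd. As $\ell$ is a gradient, $\ell_{jk}'(y_k)=\ell_{kj}'(y_j)$ in the sense of distributions. For $j\ne k$, both sides must be one constant, say $-B_{jk}$. Integration gives (3.17). ∎

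The densities (3.17) are auto-models in the sense of Besag (1974).

### 3.4. Growing dimension

Let $T_{n1}$ be the estimator (2.8) with $a=(1,0,\dots,0)'$. We write $I(Z)$ for the information of the law of $Z$, with $1/\infty=0$.

**Theorem 6.** *(i) Let $Y^j=Z+U_j$, where $Z$ is symmetric with a moment of positive order, and the $U_j$ are i.i.d. $\mathcal N(0,\tau^2)$, $\tau>0$, independent of $Z$. If $n,p\to\infty$ with $\log p=o(n)$, then*
$$nE(T_{n1}-\theta_1)^2\to\tau^2+1/I(Z). \tag{3.18}$$

*(ii) Suppose $\liminf n^{-1}\log p>0$. There are constants $c,N_0>0$ and families of laws with $\mathcal N(0,1)$ marginals such that each law admits a $\psi$ of slope $(1,0,\dots,0)'$ with $N(\psi)\le N_0$ and $\sigma^2(\psi)\le1-c$. Yet for every estimator $\delta_n$, the supremum of $nE(\delta_n-\theta_1)^2$ over these laws and over $\theta$ has lower limit at least 1.*

*Proof.* (i) Take $\chi_1,\chi_2\in\mathcal H$ with $E\chi_r'(Y^1)=1$. Put $\psi_1=\chi_1$, and $\psi_k=(\chi_2-\chi_1)/(p-1)$ for $k\ge2$. The slope is $(1,0,\dots,0)'$, and $N(\psi)$ does not depend on $p$. With $\bar\chi(z)=E\chi(z+U_1)$, conditional independence gives, as $p\to\infty$,
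$$\sigma^2(\psi)\to E\,\mathrm{Var}\{\chi_1(Y^1)\mid Z\}+E\bar\chi_2^2(Z).$$
By the Gaussian Poincaré inequality, the first term is at most $\tau^2E\chi_1'(Y^1)^2$. This tends to $\tau^2$ when $\chi_1$ is $\kappa_R$, normalized to slope 1, and $R\to\infty$.

The map $\chi\mapsto\bar\chi$ has dense range in $\mathcal H$, since its range contains all members with compactly supported Fourier transform. Also $E\chi'(Y^1)=E\bar\chi'(Z)$. By (2.5), the infimum of the second term is thus $1/I(Z)$. Theorem 1 now gives the upper bound in (3.18).

For the lower bound, let $\bar U$ be the mean of the $U_j$. The coordinate mean $Z+\bar U$ is independent of the contrasts $U_j-\bar U$. So the Cramér-Rao bound for $\theta_1$ with $F$ known is $\tau^2(1-1/p)+1/I(Z+\bar U)$. It applies to $T_{n1}$, which is equivariant and hence has constant bias and variance. Stam's (1959) inequality, $1/I(Z+\bar U)\ge1/I(Z)+\tau^2/p$, shows that this bound is at least $\tau^2+1/I(Z)$.

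(ii) Let $\xi$ be a standard normal variable. Choose a nonzero $w\in\mathcal H$ with $|w|\le1$ and $Ew'(\xi)=0$. Choose $\eta\in(0,1)$ with $\eta^2<\liminf n^{-1}\log p$. For $k=2,\dots,p$, let $F^{(k)}$ have density $1+\eta\,\mathrm{sgn}(y_1)w(y_k)$ with respect to $\mathcal N(0,I_p)$.

Under $F^{(k)}$, the sum $y_1-\eta(2/\pi)^{1/2}w(y_k)$ has the required slope, and its variance is $1-(2/\pi)\eta^2Ew^2(\xi)<1$. Replacing $y_1$ by a normalized $\kappa_R(y_1)$, with $R$ large and fixed, gives the required $\psi$.

Now average the law of the sample over $k$. Its density with respect to the normal sample with the same $\theta$ is an average of $p-1$ terms. Given the first coordinates, these terms are independent with mean 1, so they are uncorrelated. Each has second moment at most $(1+\eta^2)^n$. The variance of the density is therefore at most $(1+\eta^2)^n/(p-1)\to0$.

The two laws of the sample thus merge in total variation, uniformly in $\theta$. For the loss $\min\{n(\delta_n-\theta_1)^2,K\}$, the normal minimax risk is $E\min(\xi^2,K)$. Let $n\to\infty$ and then $K\to\infty$. ∎

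Part (ii) applies along subsequences. Hence, unless $\log p=o(n)$, no estimator satisfies (3.1) for all laws with standard normal marginals with a factor tending to zero in place of $8\omega$.

## 4. SOME GENERAL REMARKS

The James-Stein gain needs $p\ge3$ and a good guess of $\theta$. The gain from marginal symmetry is present from $p=2$ onward and is the same at every $\theta$. The estimator (2.11) obtains both.

The second gain can be large. In the model of Theorem 6(i), the least variance of a coordinatewise M-estimator is $1/I(Z+U_1)$, while $T_{n1}$ attains $1/I(Z)+1/I(U_1)$. If $Z$ is uniform on $[-1,1]$ and $\tau\downarrow0$, the former is of order $\tau$ and the latter equals $\tau^2$. The estimator uses no knowledge of the common effect. At the other extreme, (1.4) shows that $V$ depends only on the bivariate marginals, and that $V=\mathrm{Diag}\{1/I(F_j)\}$ under pairwise independence.

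Theorem 2(ii) is also a robustness property within the model. For fixed $p$, the class $\mathcal F(b,M)$ is weakly compact. Hence, over any weakly closed subclass, the maximum risk of $T_n$ is asymptotically at most the supremum of $\mathrm{Tr}\{QV(F)\}$ over that subclass. Contamination that destroys marginal symmetry is not covered.

The results for $T_n$ concern the actual quadratic risk. Theorem 4(ii) concerns the ADR, and does not assert dominance for finite $n$. The exponent $1/4$ in (2.6) is not claimed to be optimal, and the threshold $\omega_0$ given by the proof may be very small. As for computation, (2.7) is convex and involves each $\psi_j$ only through its norm and $2m$ linear functionals, so its minimization is a finite-dimensional convex problem. Finally, averaging $T_n$ over all orderings of the sample removes the dependence on the split and, by Jensen's inequality, cannot increase the risk.
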